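# Finitely Many Contracts for a Continuum of Agents: The Most Concentrated Optimum Is Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal uses randomized payment offers to steer a continuum of agents along a given trajectory in an $n$-state Markov decision process. Anonymous (2026) proved that every implementable trajectory has a cheapest implementation with at most $n+1$ payment-action pairs per type, state, and date. Summed over states, the same implementation uses at most $2n-1$ pairs at the first date and $3n-2$ at each later date, and it uses one pair in each unoccupied state.

We give a short proof of this theorem under the same hypotheses. Among the cheapest implementations, we choose one that maximizes a strictly convex measure of concentration. It already has all the required properties, and one perturbation gives all three numerical bounds. The proof needs no convex hulls, local cost functions, linear programs, or date-by-date reoptimization. We also give a smaller example showing that the joint bounds are tight.

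## 1 Introduction

A platform that cannot observe its agents' actions can still influence them by paying for outcomes. If it wants a given fraction of agents in each state at each date, it may have to make different offers to identical agents. Anonymous (2026), which we call the source paper, showed that a number of offers linear in the number of states is enough.

The difficulty is that dates interact. A change in tomorrow's offers changes the value of reaching each state, and hence today's best responses. The set of implementations therefore need not be convex. The source paper responds by solving convex problems for single states, assembling their solutions into a global optimum, and then thinning that optimum one date at a time.

We observe that the set of cheapest implementations does not have to be convex for an extreme-point argument to apply. Compactness suffices, because a maximizer of a strictly convex function cannot be the midpoint of two other members of the set. An implementation with too many payment-action pairs is such a midpoint, by a count of linear equations. We use a strictly convex function that is largest exactly at point masses, so the same choice also settles the unoccupied states.

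### 1.1 Our contributions

**One argument for all support bounds.** Theorem 3.1 below comprises Theorems 3.1 and 3.2 of the source paper. The proof given there, which is the only earlier one we know, has six stages:

1. Convexify the attainable transition-payoff-payment triples, and prove compactness using Carathéodory's theorem.
2. Define a local cost function and prove that it is lower semicontinuous.
3. Solve a linear program in each state to obtain the bound $n+1$.
4. Show that an auxiliary program in values and transitions is equivalent to the design problem and has a minimizer.
5. Solve a second linear program at each date, working backward, to obtain the joint bounds.
6. Replace the offers in unoccupied states.

We replace the first five stages by one compactness argument and one perturbation. The sixth becomes a property of the optimum already chosen. From outside, we use three textbook facts: measurable selection of maximizers, weak compactness of probability measures, and uniqueness of characteristic functions. None of them concerns finite support.

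**A smaller tight example.** For completeness, we reprove the source paper's lower bounds (Proposition 3.2). We keep the design of its example, but use three actions in place of four in each of the first $n-1$ states, and all mixtures become uniform. The main proof does not depend on this example.

### 1.2 Related work

**Dynamic contracts.** The model and both results are due to Anonymous (2026). We also take three ideas from that paper: a common shift of continuation values preserves incentives; the constraints at one date number $n+(n-1)+(n-1)$; and an unoccupied state can be given a single offer of the same value. Our contribution is the direct route from these ideas to the theorem. Continuation values are a standard tool in repeated moral hazard (Spear & Srivastava, 1987).

**Existence through joint distributions.** Describing behavior by a joint law, so that weak compactness yields existence, follows Milgrom & Weber (1985). Kadan et al. (2017) use randomization to prove general existence theorems for principal-agent problems.

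**Extreme points and finite support.** Multiplying a measure by $1\pm g$ to test extremality is the argument of Douglas (1964). Karr (1983) and Winkler (1988) characterize the extreme points of moment sets, and Henrion et al. (2026) give a recent simplified treatment. Detecting extreme points with a strictly convex function is standard in Choquet theory (Phelps, 2001). Chen et al. (2017) use optimal extreme points of compact nonconvex sets. Bilyk et al. (2019) obtain discrete energy minimizers by maximizing a convex quadratic functional over a moment set. Our concentration function is the squared norm of the Gaussian kernel embedding (Sriperumbudur et al., 2010).

## 2 Model

We recall the model of the source paper in lighter notation.

**Notation.** Let $[j]=\{1,\dots,j\}$, let $\Delta(X)$ be the set of Borel probability measures on $X$, and let $\mathbf 1$ be the all-ones vector.

### 2.1 Population and dynamics

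An atomless population is divided into finitely many fixed, observable types. There is a set $\Omega$ of $n$ states, and decisions are made at dates $t\in[T]$. All the remaining data may depend on the type. No constraint involves two types, and the principal's cost is a sum over types. It therefore suffices to treat one type, whose index we omit.

The initial masses $\mu_1\in\mathbb R_{\ge0}^\Omega$ are given. In state $s$, an agent privately picks an action $a$ from a nonempty compact set $A_s\subset\mathbb R^d$. She earns $b_s(a)$, and her next state has law $P_s(a)\in\Delta(\Omega)$. The maps $b_s$ and $P_s$ are continuous.

### 2.2 Contracts and timing

An *offer* is a vector $f\in F=[0,\bar f]^\Omega$, which pays $f(s')$ if the next state is $s'$. A *contract* commits the principal to a law $\Phi_{t,s}\in\Delta(F)$ for every date and state, occupied or not. An agent in state $s$ at date $t$ sees an offer drawn from $\Phi_{t,s}$, whatever her past, and then acts. Her payoff for that date is $b_s(a)+f(s')$. She maximizes the expected sum of these payoffs, with discount factor $\lambda\in(0,1]$.

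### 2.3 Agent values and best responses

For a vector $y\in\mathbb R^\Omega$ of next-state rewards, define the best payoff and the *regret* of an action by

$$V_s(y)=\max_{a\in A_s}\{b_s(a)+P_s(a)\cdot y\},\qquad R_s(y,a)=V_s(y)-b_s(a)-P_s(a)\cdot y\ \ge 0.$$

Both functions are continuous. As $P_s(a)\cdot\mathbf 1=1$, for every real $\eta$ we have

$$V_s(y+\eta\mathbf 1)=V_s(y)+\eta,\qquad R_s(y+\eta\mathbf 1,a)=R_s(y,a).\tag{2.1}$$

The *values* of a contract are defined by

$$v_{T+1}=0,\qquad v_t(s)=\int V_s(f+\lambda v_{t+1})\,d\Phi_{t,s}(f).\tag{2.2}$$

**Lemma 2.1.** *There are Borel maps $\alpha_s:\mathbb R^\Omega\to A_s$ with $R_s(y,\alpha_s(y))=0$. Under any contract, after any history ending with state $s$ and offer $f$ at date $t$, the agent's optimal payoff over Borel history-dependent strategies is $V_s(f+\lambda v_{t+1})$.*

This is ordinary dynamic programming, recalled in Appendix A. The *best responses* to $f$ are thus the actions with $R_s(f+\lambda v_{t+1},a)=0$.

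The principal controls how ties are broken. An *admissible outcome* is a contract together with Borel kernels $\Lambda_{t,s}(\cdot\mid f)$ that are concentrated on best responses for every $f\in F$. We write

$$\Gamma_{t,s}(df,da)=\Phi_{t,s}(df)\,\Lambda_{t,s}(da\mid f)$$

for the joint law of the payment-action pair.

### 2.4 Trajectories and the principal's objective

A *target* is a sequence of mass vectors $\bar\mu_1=\mu_1,\bar\mu_2,\dots,\bar\mu_{T+1}$ with equal totals. An admissible outcome *implements* it if

$$\sum_{s\in\Omega}\bar\mu_t(s)\int P_s(a)\,d\Gamma_{t,s}=\bar\mu_{t+1},\qquad t\in[T].\tag{2.3}$$

Its cost is then

$$W(\Gamma)=\sum_{t\in[T]}\sum_{s\in\Omega}\bar\mu_t(s)\int P_s(a)\cdot f\,d\Gamma_{t,s}.\tag{2.4}$$

Let $\mathrm{OPT}(\bar\mu)$ be the infimum of $W$ over all implementations.

## 3 Implementable trajectories and optimal contracts

We state the local and joint bounds together, since they have a common proof.

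**Theorem 3.1** (Anonymous, 2026, Theorems 3.1 and 3.2). *If $\bar\mu$ is implementable, then some implementation has cost $\mathrm{OPT}(\bar\mu)$ and satisfies the following for every type and every date $t$:*

*(i) $|\operatorname{supp}\Phi_{t,s}|\le|\operatorname{supp}\Gamma_{t,s}|\le n+1$ for every state $s$.*

*(ii) $\sum_{s\in\Omega}|\operatorname{supp}\Gamma_{t,s}|$ is at most $2n-1$ if $t=1$, and at most $3n-2$ if $t\ge2$.*

*(iii) $\Gamma_{t,s}$ is a point mass whenever $\bar\mu_t(s)=0$.*

*In particular, a target is implementable exactly when it has an implementation satisfying (i).*

Appendix B contains the whole proof.

**Implications of Theorem 3.1.** Writing each $\Gamma_{t,s}$ as a mixture of $n+1$ point masses turns the design problem into a finite-dimensional one, with no change in feasibility or optimal cost.

The proof obtains (i) and (ii) as two cases of one inequality. For every nonempty $S\subseteq\Omega$,

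$$\sum_{s\in S}|\operatorname{supp}\Gamma_{t,s}|\ \le\ |S|+(n-1)+\begin{cases}0,&t=1,\\ \min\{|S|,n-1\},&t\ge2.\end{cases}\tag{3.1}$$

The three terms count the equations that preserve total probability, population flow, and earlier incentives. Taking $S=\{s\}$ gives (i), and even the bound $n$ at the first date. Taking $S=\Omega$ gives (ii).

Neither constant in (ii) can be lowered.

**Proposition 3.2** (Anonymous, 2026, Proposition 3.3). *For each $n\ge2$ there is an instance with one type, $T=2$, $\Omega=[n]$, and $A_s=[0,1]$, and an implementable target occupying every state at date 2, with the following properties. Every implementation uses at least $2n-1$ pairs at date 1. At date 2, every cheapest implementation uses at least three offers in each state $s<n$, and hence at least $3n-2$ offers and pairs when summed over states. One cheapest implementation meets all these bounds with equality.*

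Appendix C gives the instance.

## 4 Conclusion

Any most concentrated optimum satisfies all the support bounds at once. The proof uses little about the offer set: compactness of $F$ gives attainment and (3.1), and connectedness is needed only for unoccupied states. Like the original argument, it proves existence and does not supply an efficient algorithm.

## AI use statement

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

## References

Charalambos D. Aliprantis and Kim C. Border. *Infinite Dimensional Analysis*. Springer, third edition, 2006.

Anonymous. Optimal control of a continuum of agents in MDPs: The power of finitely many contracts. Submitted to ICLR 2027, 2026.

Patrick Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

Dmitriy Bilyk, Alexey Glazyrin, Ryan Matzke, Josiah Park, and Oleksandr Vlasiuk. Energy on spheres and discreteness of minimizing measures. arXiv:1908.10354, 2019.

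Xi Chen, Simai He, Bo Jiang, Christopher Thomas Ryan, and Teng Zhang. The discrete moment problem with nonconvex shape constraints. arXiv:1708.02079, 2017.

Ronald G. Douglas. On extremal measures and subspace density. *Michigan Mathematical Journal*, 11:243–246, 1964.

Didier Henrion, Martin Kružík, and Stephan Weis. Extreme points and faces in the moment problem. arXiv:2606.21391, 2026.

Ohad Kadan, Philip J. Reny, and Jeroen M. Swinkels. Existence of optimal mechanisms in principal-agent problems. *Econometrica*, 85(3):769–823, 2017.

Alan F. Karr. Extreme points of certain sets of probability measures, with applications. *Mathematics of Operations Research*, 8(1):74–85, 1983.

Paul R. Milgrom and Robert J. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10(4):619–632, 1985.

Robert R. Phelps. *Lectures on Choquet's Theorem*. Springer, second edition, 2001.

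Stephen E. Spear and Sanjay Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 54(4):599–617, 1987.

Bharath K. Sriperumbudur, Arthur Gretton, Kenji Fukumizu, Bernhard Schölkopf, and Gert R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11:1517–1561, 2010.

Gerhard Winkler. Extreme points of moment sets. *Mathematics of Operations Research*, 13(4):581–587, 1988.

## A The agent's problem

This appendix checks that (2.2) describes optimal behavior. The argument is the standard one, also used in the source paper.

*Proof of Lemma 2.1.* If $A$ is a nonempty compact metric space and $g$ is continuous on $\mathbb R^n\times A$, then a maximizer of $g(y,\cdot)$ can be chosen as a Borel function of $y$ (Aliprantis & Border, 2006, Theorem 18.19). This gives $\alpha_s$.

Now argue backward in $t$. Given the next state $s'$, the next offer has law $\Phi_{t+1,s'}$ regardless of the past. By induction, the expected payoff from date $t+1$ on is therefore at most $v_{t+1}(s')$; for $t=T$, both quantities are zero. So action $a$ yields at most $b_s(a)+P_s(a)\cdot(f+\lambda v_{t+1})\le V_s(f+\lambda v_{t+1})$. Playing $\alpha_s(f+\lambda v_{t+1})$ at every date, state, and offer gives equality throughout. $\square$

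## B The most concentrated optimum

This appendix proves Theorem 3.1. We describe implementations by their joint laws, define concentration, and then examine a maximizer.

**Definition B.1.** A *plan* is any family $\Gamma=(\Gamma_{t,s})$ with $\Gamma_{t,s}\in\Delta(F\times A_s)$. Its values are given by (2.2), applied to its offer marginals, and its cost by (2.4). It is *feasible* if it satisfies (2.3) and

$$\int R_s(f+\lambda v_{t+1},a)\,d\Gamma_{t,s}=0\qquad\text{for all }t,s.\tag{B.1}$$

Every implementation gives a feasible plan of the same cost. Conversely, every finitely supported feasible plan comes from an implementation. Take $\Phi_{t,s}$ to be the offer marginal. Let $\Lambda_{t,s}(\cdot\mid f)$ be the conditional law of the action at the finitely many offers of positive probability, and the point mass at $\alpha_s(f+\lambda v_{t+1})$ elsewhere. This kernel is Borel, and it uses only best responses because $R_s\ge0$ and (B.1) holds.

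For $\gamma\in\Delta(\mathbb R^{n+d})$, define the *concentration*

$$H(\gamma)=\iint e^{-\|x-x'\|^2/2}\,d\gamma(x)\,d\gamma(x').$$

**Lemma B.1.** *$H$ is weakly continuous and strictly convex. Moreover, $H(\gamma)\le1$, with equality exactly for point masses.*

*Proof.* Clearly $H\le1$. Equality means that two independent draws from $\gamma$ agree almost surely, that is, $\gamma$ is a point mass. By Fubini's theorem, $H(\gamma)=\mathbb E|\hat\gamma(\xi)|^2$, where $\hat\gamma$ is the characteristic function and $\xi$ is a standard Gaussian vector. Bounded convergence gives continuity. Characteristic functions are continuous and determine their measures (Billingsley, 1995, Section 29). Hence $H$ is the squared $L^2$ norm of an injective affine function of $\gamma$, and so is strictly convex. $\square$

*Proof of Theorem 3.1.* By the remarks after Definition B.1, it suffices to find a cheapest feasible plan satisfying (3.1) and (iii).

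**Step 1: choosing the plan.** For a compact metric space $X$, the space $\Delta(X)$ is compact and metrizable under weak convergence (Aliprantis & Border, 2006, Theorem 15.11). The same is therefore true of the space of plans.

Take a convergent sequence of plans. If their vectors $v_{t+1}$ converge to that of the limit plan, then the date-$t$ integrands in (2.2) and (B.1) converge uniformly on $F\times A_s$. The integrals then converge to those of the limit plan. By backward induction from $v_{T+1}=0$, the values and the left side of (B.1) are continuous in the plan. So are $W$ and the left side of (2.3).

The feasible plans thus form a compact set, which is nonempty by hypothesis. The cheapest ones form a nonempty compact subset. **Among the cheapest feasible plans, let $\Gamma$ maximize $\sum_{t,s}H(\Gamma_{t,s})$.**

**Step 2: counting pairs.** Fix $t$ and $S$, let $N$ be the right side of (3.1), and suppose that (3.1) fails. Choose $N+1$ distinct pairs $(s_i,x_i)$ with $s_i\in S$ and $x_i\in\operatorname{supp}\Gamma_{t,s_i}$. Choose neighborhoods $B_i$ of the points $x_i$ so that those belonging to the same state are disjoint. For $c\in\mathbb R^{N+1}$, define signed measures

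$$\nu_s=\sum_{i:\,s_i=s}c_i\,\Gamma_{t,s}|_{B_i},\qquad s\in\Omega,$$

so that $\nu_s=0$ for $s\notin S$. Impose three homogeneous linear conditions on $c$:

- **(a)** Each $\nu_s$ has total mass zero.
- **(b)** $\sum_s\bar\mu_t(s)\int P_s(a)\,d\nu_s=0$.
- **(c)** If $t\ge2$, then $\int V_s(f+\lambda v_{t+1})\,d\nu_s$ is the same for all $s\in\Omega$. Call this number $\eta$.

Condition (a) is $|S|$ equations. Given (a), the $n$ coordinates in (b) sum to zero, so (b) adds at most $n-1$ equations. For $t\ge2$, condition (c) is $n-1$ equations if $S=\Omega$. Otherwise it says that the $|S|\le n-1$ integrals with $s\in S$ vanish.

There are at most $N$ equations in all, so there is a solution $c\ne0$. Scale it so that every $|c_i|\le1$. Since each $B_i$ has positive mass, some $\nu_s$ is nonzero.

Form $\Gamma^\pm$ from $\Gamma$ by replacing each date-$t$ law $\Gamma_{t,s}$ with $\Gamma_{t,s}\pm\nu_s$. Then $0\le\Gamma^\pm\le2\Gamma$. Both families are plans by (a), and both satisfy (2.3) by (b). They also satisfy (B.1):

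- *At dates $t$ and later*, the integrand is unchanged, because $v_{t+1},\dots,v_{T+1}$ are unchanged. It is nonnegative, and $\Gamma^\pm\le2\Gamma$, so its integral is still zero.
- *At dates before $t$*, the measures are unchanged. By (c), $v_t$ moves by $\pm\eta\mathbf 1$. By (2.1) and (2.2), each $v_\tau$ with $\tau\le t$ then moves by $\pm\lambda^{t-\tau}\eta\mathbf 1$. By (2.1), the regrets are unchanged.

Thus $\Gamma$ is the midpoint of two distinct feasible plans. Their costs average to the minimum cost, so both are cheapest. By strict convexity, one of them has greater total concentration than $\Gamma$. This contradiction proves (3.1).

**Step 3: unoccupied states.** Suppose $\bar\mu_t(s)=0$. By (2.2), $v_t(s)$ is an average of a continuous function on the compact connected set $F$. Hence $v_t(s)=V_s(f_0+\lambda v_{t+1})$ for some $f_0\in F$. Replace $\Gamma_{t,s}$ by the point mass at $(f_0,\alpha_s(f_0+\lambda v_{t+1}))$. No value, flow, or cost changes, and (B.1) still holds. The choice of $\Gamma$ therefore forces $H(\Gamma_{t,s})\ge1$, so $\Gamma_{t,s}$ is already a point mass. $\square$

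**Remark.** Step 2 also gives the source paper's refinement of (i) by affine dimension. Fix $t$ and $s$, and let $M$ be the set of vectors $(P_s(a),V_s(f+\lambda v_{t+1}))$ with $a$ a best response to $f$. For $S=\{s\}$, conditions (a)–(c) follow from $\int(1,P_s(a),V_s(f+\lambda v_{t+1}))\,d\nu_s=0$. Almost everywhere, this integrand lies in the span of $\{1\}\times M$, which has dimension $\operatorname{affdim}M+1$. Using that number for $N$ gives $|\operatorname{supp}\Gamma_{t,s}|\le\operatorname{affdim}M+1$.

## C Tightness of the joint bounds

This appendix proves Proposition 3.2. The layout of the instance and the interpolation device follow Appendix D of the source paper.

*Proof of Proposition 3.2.* Let $\lambda=1/5$ and $\bar f=16$. In state $n$, the agent chooses her next state directly, earning $0$ if she stays and $-17$ if she leaves. In each state $s<n$ she has three actions. An action $(x,b)$ earns $b$, keeps her at $s$ with probability $x$, and otherwise sends her to $n$. The three actions are

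$$(x,b)=(1/2,\,0),\qquad(3/4,\,-3),\qquad(1,\,-7).$$

To obtain $A_s=[0,1]$, place the listed actions at equally spaced points, including both endpoints. Interpolate $P_s$ and $b_s$ linearly, and subtract from $b_s$ the distance to the nearest listed point. For any next-state rewards, each new action is strictly worse than one of its two listed neighbors. Only listed actions can therefore be used.

The target puts unit mass on state $n$ at date 1 and is uniform at date 2. At date 3, it puts mass $3/(4n)$ on each $s<n$ and the rest on $n$.

*Date 1.* Every implementation uses all $n$ actions in state $n$ and at least one pair in each other state. This gives at least $2n-1$ pairs. An agent who moves to $s<n$ must weakly prefer this to staying, so

$$f(s)-17+v_2(s)/5\ \ge\ f(n)+v_2(n)/5\ \ge\ 0.$$

She is thus paid at least $17-v_2(s)/5$, and the payment cap forces $v_2(s)\ge5$.

*Date 2.* Nobody leaves state $n$, because $17>\bar f$. The target therefore requires $\mathbb E x=3/4$ in each state $s<n$. In such a state, the second action is as good as the first only if $f(s)-f(n)\ge12$. The third is as good as the second only if $f(s)-f(n)\ge16$. So the expected payment $p=xf(s)+(1-x)f(n)$ is at least $0$, $9$, and $16$ under the respective actions. Equality holds exactly when, respectively,

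$$(f(s),f(n))=(0,0),\qquad(12,0),\qquad(16,0).\tag{C.1}$$

All three bounds can be written as $p\ge2b+60x-30$. Taking expectations and using $v_2(s)=\mathbb E[p+b]$ gives $\mathbb Ep\ge5+2v_2(s)/3$. Adding the two dates, we obtain

$$W\ \ge\ \frac1n\sum_{s<n}\Big(22+\frac7{15}v_2(s)\Big)\ \ge\ \frac{73(n-1)}{3n}.\tag{C.2}$$

*Attainment.* At date 2, in each state $s<n$, use the three offers (C.1), with all other coordinates zero. Give each probability $1/3$ and pair it with its corresponding action. These actions are best responses, with payoffs $0$, $6$, and $9$, so $v_2(s)=5$. In state $n$, offer zero.

At date 1, in state $n$, offer $16$ for leaving and $0$ for staying. All $n$ actions then tie, and we mix them uniformly. In every other state, use the zero offer and one best response.

This implements the target at cost $\frac{n-1}{n}(16+\frac{25}{3})$, which equals the bound in (C.2). It uses $2n-1$ pairs at date 1, and $3n-2$ offers and pairs at date 2.

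*Necessity of three offers.* Any cheapest implementation has equality in (C.2). In each state $s<n$, it therefore has $v_2(s)=5$ and satisfies (C.1) almost surely. The probabilities $\theta_1,\theta_2,\theta_3$ of the three actions satisfy $\theta_1=\theta_3$, since $\mathbb Ex=3/4$. They also satisfy $6\theta_2+9\theta_3=5$ and sum to one. Hence all three equal $1/3$, and at least three distinct offers are used. State $n$ contributes at least one more, for a total of at least $3n-2$. $\square$
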